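# Fitting the Calibration Channel Constrains the Bayes-Error Proxy: An Exact Floor and Optimal Constants for Log-Concave Logits

Claude

*Autonomous unpublished manuscript*

## Abstract

The soft-label proxy $\mathbb E[\min(p,1-p)]$ of Ishida et al. [1] equals the Bayes error $R$ of a binary task when $p$ is the true posterior. Khandale [3] showed that temperature scaling can move the proxy of a fixed classifier to any value in $(0,\frac12)$. In practice the temperature is fitted by maximum likelihood, and we ask which values $\hat\beta$ remain possible after the fit. With no model for the logits, they form exactly an interval $[F(R),\frac12)$ for an explicit convex function $F$. In the worst case the fitted proxy understates $R$ by a factor asymptotic to $L/\log L$, where $L=\log(1/\hat\beta)$. If the two classes have mirror-image log-concave logits, the worst factor is exactly $1.269\ldots$, at any separation, and we also identify the optimal constant for overstating the test error. Without symmetry, fitting an intercept still gives universal constants, in any dimension. Without the intercept, or with two log-concave clusters per class, the worst factor is asymptotic to $\frac12\sqrt{\log_2(1/\hat\beta)}$. None of these bounds assumes that the fitted probabilities are calibrated.

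## 1 Introduction

The Bayes error is the part of a classifier's error that no better model can remove. An estimate of it tells us whether a task still has room for progress. On accurate benchmarks this number is small, so the useful measure of accuracy is relative: an estimate within a small constant factor can guide a decision, while one that is off by a factor of a hundred cannot.

Ishida et al. [1] estimate the Bayes error from probability-valued labels $p$ through the functional
$$\beta=\mathbb E[\min\{p,1-p\}].\tag{1}$$
It is exact when $p$ is the posterior. Ushio et al. [2] studied distorted labels and proved that isotonic calibration gives a consistent estimate when the distortion preserves order. Khandale [3] examined temperature scaling [4], which leaves every decision unchanged. As the temperature varies, (1) sweeps out all of $(0,\frac12)$, and in the experiments of [3] it moves by factors of up to 980.

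That sweep treats the temperature as free. A practitioner instead chooses it by minimizing the negative log-likelihood (NLL) on held-out labels. This imposes one equation on the joint law of logits and labels, which is far less than calibration. We ask how much of the freedom survives. At the fitted temperature, how far can the proxy be from the Bayes error?

**Contributions.** We answer this at the population level.

- **An exact floor** (Theorem 1). We find every attainable pair of Bayes error and fitted proxy. We also find the sharp growth of the worst ratio for any number of classes (Proposition 1). It improves the classical entropy bound by an unbounded factor.
- **Optimal constants for log-concave logits** (Theorem 2). We replace the Gaussian in the logit model of [3] by an arbitrary log-concave density. The Bayes error is then at most $1.269\ldots$ times the fitted proxy, and uniform logits are the worst case.
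- **A guarantee for Platt scaling** (Theorem 3). With an intercept, universal constants hold for any two log-concave classes, whatever their weights, shapes and dimension.
- **Sharp laws outside these models** (Theorem 4, Proposition 2). Mixtures of log-concave clusters lose a square root of a logarithm, and polynomial tails allow any ratio.

## 2 Setup

Let $X$ be an input with label $Y\in\{0,1\}$ and posterior $\eta(X)=\mathbb P(Y=1\mid X)$. The Bayes error is $R=\mathbb E\min\{\eta,1-\eta\}$. A classifier produces an integrable logit $\ell(X)$, which is almost surely nonzero. Its signed margin, margin and test error are
$$S=(2Y-1)\ell(X),\qquad M=|S|,\qquad \mathcal E=\mathbb P(S<0)\ge R .$$
We write $\sigma(u)=1/(1+e^{-u})$ and $S_-=\max\{-S,0\}$. Logarithms are natural unless marked. By the margin reduction of [3], the proxy at temperature $T$ is $\beta(T)=\mathbb E\,\sigma(-M/T)$.

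The NLL $\mathbb E\log(1+e^{-S/T})$ is strictly convex in $1/T$, and its derivative runs from $-\mathbb ES/2$ to $\mathbb ES_-$. It therefore has a minimizer $\hat T\in(0,\infty)$ exactly when $\mathbb ES>0$ and $\mathcal E>0$, which we assume. Our object is the *fitted proxy*
$$\hat\beta=\beta(\hat T).$$
Unless stated otherwise, we rescale $\ell$ so that $\hat T=1$.

We call a task *balanced* if $\mathbb P(Y=1)=\frac12$, and *ordered* if $\eta$ is a nondecreasing function of $\ell$. The second condition is a slightly weaker form of the order-preservation assumption of [2]. It implies that some threshold on $\ell$ is Bayes-optimal.

## 3 Exact limits on distortion at the fitted temperature

Appendix A contains the proofs. We start from the standard likelihood equation [4, 5].

**Lemma 1 (Balance identity).** *The fitted temperature equals $1$ if and only if*
$$\mathbb E[S\sigma(-S)]=0,\qquad\text{equivalently}\qquad \mathbb ES_-=\mathbb E[M\sigma(-M)].\tag{2}$$

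The same identity holds after a likelihood fit over any family that is closed under rescaling the logit. Platt scaling [6], which fits a temperature and an intercept, is one such family.

To describe what (2) implies, put $A(m)=m\sigma(-m)$ and $B(m)=\frac m2\tanh\frac m2$. For $b>0$, let $a$ be the unique solution of
$$a-1-e^{-a}=b+\sinh b,$$
and define
$$R_b=\frac{A(a)}{2\,(A(a)+B(b))},\qquad F(R_b)=(1-2R_b)\,\sigma(-a)+2R_b\,\sigma(-b).\tag{3}$$

**Theorem 1 (Exact floor).** *Equation (3) defines a convex, strictly increasing function $F$ on $(0,\frac12)$. Over all tasks with Bayes error $R\in(0,\frac12)$ and all classifiers, the set of values of $\hat\beta$ is exactly*
$$[F(R),\tfrac12).$$
*Every such value occurs on a balanced ordered task on which temperature scaling and Platt scaling agree.*

A large fitted proxy can therefore occur at any Bayes error, but a small one certifies that $R\le F^{-1}(\hat\beta)$. The extremal task has two kinds of input. Those at margin $a$ have deterministic labels, and those at margin $b$ have fair-coin labels.

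The growth of the worst ratio can be found for $K$ classes at once. There $p$ is the softmax of an integrable logit vector at its fitted temperature, $\hat\beta=\mathbb E[1-\max_kp_k]$, and $\mathcal E$ is the error of the top class.

**Proposition 1 (Worst-case growth).** *For every $K\ge2$,*
$$\mathcal E\log\frac{\mathcal E}{\hat\beta}\le\hat\beta\log\frac{eK}{\hat\beta}.\tag{4}$$
*Let $\Psi_K(\beta)$ be the supremum of $R$ subject to $\hat\beta\le\beta$, and let $L=\log(K/\beta)$. As $L\to\infty$ with $\beta L/\log L\le\frac14$, uniformly in $K$,*
$$\Psi_K(\beta)=(1+o(1))\,\frac{\beta L}{\log L}.$$

A shape constraint on the logits makes the ratio bounded.

**Definition 1 (Symmetric log-concave model).** The task is balanced, and $S$ is independent of $Y$ and has a log-concave density $f$. Thus the logit has density $f(\ell)$ in class 1 and $f(-\ell)$ in class 0.

The choice $f=\mathcal N(\mu,s^2)$ gives the model of [3]. Laplace, logistic, Gumbel and uniform densities are also allowed.

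Let $b_0=1.5049\ldots$ solve $\int_0^{b_0}t\sigma(t)\,dt=\pi^2/12$. For $a>\frac12$, let $r(a)>0$ solve $\int_{-\infty}^{r(a)}s\sigma(-s)e^{as}\,ds=0$. Put
$$C_-=\frac{b_0}{2\log2-\log(1+e^{-b_0})}=1.269\ldots,\qquad C_+=\sup_{a>1/2}\ a\int_{-\infty}^{r(a)}\sigma(-|s|)e^{as}\,ds .\tag{5}$$

**Theorem 2 (Optimal constants).** *Under Definition 1,*
$$R/C_-\ \le\ \hat\beta\ \le\ C_+\,\mathcal E .$$
*Neither constant can be improved, and $C_-$ is optimal even among ordered tasks. Moreover $C_+\le1+(e-2)\pi/4<1.57$.*

An ordered task in this model has $R=\mathcal E$, so
$$0.78\,R\le\hat\beta\le1.57\,R .$$
The lower bound needs no ordering. An upper bound in terms of $R$ must assume something, since a logit can discard information about the label.

Symmetry can be dropped if an intercept is fitted. The next result also allows a vector of scores, such as the logits of the members of an ensemble.

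**Theorem 3 (Platt scaling).** *Let $Z(X)\in\mathbb R^d$ have a log-concave density in each class, with arbitrary positive class weights. Suppose that $p=\sigma(w\cdot Z+c)$ minimizes the NLL over $(w,c)$. Let $\hat\beta$ be its proxy and $\mathcal E$ the error of $\mathbf 1\{p\ge\frac12\}$. Let $R_{\rm lin}$ be the infimum of the errors of affine threshold rules on $Z$. Then*
$$\frac{\mathcal E}{2e-1}\le\hat\beta\le(2e-1)R_{\rm lin},\qquad \mathcal E\le(4e-2)R_{\rm lin}.$$
*In particular, if some affine rule is Bayes-optimal, then $\hat\beta$ is within a factor $2e-1$ of $R$. Neither coefficient of $R_{\rm lin}$ can be replaced by a number below $e$.*

The last two results show that the intercept and the log-concavity of each class are both needed.

**Theorem 4 (Square-root law for clusters).** *Fix $\alpha>0$. Suppose that the density of $S$ is a mixture of log-concave densities, each of weight at least $\alpha$. Then, uniformly as $\hat\beta\to0$,*
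$$R\le\mathcal E\le\left(\tfrac12+o(1)\right)\hat\beta\sqrt{\log_2(1/\hat\beta)} .$$
*The Bayes error attains this bound asymptotically along balanced ordered tasks of either of the following kinds:*

*(i) one log-concave density per class, under temperature scaling;*

*(ii) an equal mixture of two log-concave densities per class, under Platt scaling.*

**Proposition 2 (Polynomial tails).** *In Definition 1, take $X=\ell$ and replace $f$ by a Student density with $\nu>1$ degrees of freedom, centered at $\mu>0$. Then $R=\mathcal E$, and*
$$\lim_{\mu\to\infty}\frac{\hat\beta}{R}=\frac1{\nu-1}.$$

For this density, $f^{-\gamma}$ is convex whenever $\gamma\ge1/(\nu+1)$. Hence the lower bound of Theorem 2 fails, with any constant, if log-concavity is relaxed to convexity of $f^{-\gamma}$ for any fixed $\gamma>0$.

## 4 Worked examples

**The model-free certificate is informative at ordinary error rates.** Table 1 evaluates (3). Its last column gives the classical bound $R\le\frac12h_2(\hat\beta)$, where $h_2$ is the binary entropy in bits (see Section 5). A population fitted proxy of $0.017$, the size reported for one CIFAR-10 task in [3], would certify $R\le0.031$ with no model and $R\le0.022$ under Definition 1. The entropy bound gives about $0.062$.

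*Table 1: The largest Bayes error compatible with a fitted proxy. Entries are rounded.*

| $b$ | $\hat\beta$ | Largest $R$ | Ratio | Entropy bound |
|---|---|---|---|---|
| 1.0 | 0.119 | 0.175 | 1.47 | 0.263 |
| 1.5 | 0.0243 | 0.0426 | 1.75 | 0.0825 |
| 2.0 | 0.00266 | 0.00568 | 2.14 | 0.0133 |
| 2.5 | 0.000120 | 0.000320 | 2.68 | 0.000866 |

**A nearly Gaussian histogram is not enough.** In the Gaussian model the log-odds given $\ell$ are $2\mu\ell/s^2$. Thus $\hat T=s^2/(2\mu)$ and $\hat\beta=\mathcal E$ exactly. Student logits with $\nu=101$ look almost Gaussian, yet at large separation their fitted proxy tends to one hundredth of the Bayes error. The shape assumption concerns the tail that crosses the decision boundary.

**A temperature cannot remove a shift.** On a balanced task, let $\ell$ be uniform on $[2,3]$ in class 1 and on $[1,2]$ in class 0. Both classes are log-concave and the task is ordered. Here $R=0$ while $\hat\beta>0$, so the upper bound of Theorem 3 also needs the intercept.

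## 5 Related work

The question comes from the bijection theorem and the Gaussian logit model of Khandale [3], which build on [1, 2]. Ushio et al. [2] prove consistency for isotonic calibration and compare it empirically with parametric maps. Our bounds concern the bias that parametric maps retain with unlimited data.

Guo et al. [4] and Mattei and Loureiro [5] describe the likelihood equation as moment matching: the fitted cross-entropy equals the mean predictive entropy. Combining this with Jensen's inequality and the Hellman–Raviv bound [7] gives $R\le\frac12h_2(\hat\beta)$. This is the best model-free bound we know how to extract from earlier results, and it has order $\hat\beta\log(1/\hat\beta)$. Theorem 1 replaces it by the exact curve.

The closest comparison is with Clarté et al. [8], who choose the temperature so that mean confidence equals accuracy, that is, $\beta(T)=\mathcal E$. They observe that this temperature is often near $\hat T$, and they analyze both in a high-dimensional synthetic model. Theorem 2 bounds the discrepancy in the proxy over a nonparametric class. Abe and Kumoi [9] interpret the fitted temperature under Gaussian logit noise, and Li and Sur [10] prove calibration of Platt scaling in a high-dimensional model. Failures of calibration for temperature and Platt scaling are established in [11, 12]. To our knowledge, none of these works determines a worst-case ratio between the fitted proxy and the Bayes error.

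The last inequality of Theorem 3 is an approximation guarantee for logistic regression. Under assumptions on the input marginal alone, convex surrogates can lose unbounded factors [13, 14]. Our assumption is on each class and is not comparable with those. Talwar [15] studies robustness of surrogate minimization for log-concave classes that are separated by a margin.

Our tools are classical. We use Grünbaum's inequality [16, 17], monotonicity of log-concave hazard rates [18], and comparison by sign changes [19]. Log-affine extremizers are familiar from localization [20]. Reading optimality conditions through weighted class centroids is familiar from support vector machines [21].

## 6 Discussion and conclusion

Fitting the temperature removes much of the freedom found in [3], in one direction. The fitted proxy can still be far too large, but it cannot fall below $F(R)$. On balanced ordered tasks the worst understatement has three regimes. It is asymptotic to $L/\log L$ for arbitrary logits, and to $\frac12\sqrt{L/\log2}$ for log-concave classes. It is bounded once those classes are symmetric or an intercept is fitted.

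Our statements concern the population NLL of the task being evaluated. They do not cover sampling error, distribution shift, or a temperature fitted before several classes are merged into two. We do not know the optimal constants in Theorem 3. We characterize $C_+$ exactly and bound it, but we do not certify its decimal value.

For practice, the results suggest fitting both a temperature and an intercept on the binary task itself. The value $F^{-1}(\hat\beta)$ then bounds the Bayes error with no model of the logits. Theorems 2 and 3 give conditions under which $\hat\beta$ is also a two-sided estimate.

## A Proofs

We use two published facts.

- **Grünbaum's inequality** [16, 17]. Under a log-concave probability density on $\mathbb R^d$, every closed halfspace containing the mean has probability at least $1/e$.
- **Monotone hazard** [18]. If $f$ is a log-concave density on $\mathbb R$, then $f(t)/\int_t^\infty f$ is nondecreasing wherever the denominator is positive.

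**Proof of Lemma 1.** The derivative of the NLL with respect to $1/T$ is $-\mathbb E[S\sigma(-S/T)]$, and the NLL is strictly convex. The second form follows from $s\sigma(-s)=|s|\sigma(-|s|)-s_-$. $\square$

**Proof of Theorem 1.** *The parametrization.* As $b$ increases from $0$ to $\infty$, $a$ increases continuously from a positive limit to $\infty$, and $a>1+e^{-a}+b$. Hence $A'(a)=\sigma'(a)(1+e^{-a}-a)<0$, and $A(a)$ decreases to $0$. Meanwhile $B(b)$ increases from $0$ to $\infty$. So $b\mapsto R_b$ is a decreasing bijection onto $(0,\frac12)$.

*The floor.* Let $q=\mathbb P(S<0\mid X)$ and $r=\min\{\eta,1-\eta\}$, so that $r\le q$. By (2),
$$0=\mathbb E[M(q-\sigma(-M))]\ge\mathbb E[M(r-\sigma(-M))]=\mathbb E[2rB(M)-(1-2r)A(M)].$$
Fix $b$ and put $\lambda=b+\sinh b$. Define
$$\phi_0(m)=\lambda\sigma(-m)-A(m),\qquad \phi_1(m)=\lambda\sigma(-m)+B(m)=\phi_0(m)+m/2 .$$
Using $1/(2\sigma'(m))=1+\cosh m$, we find
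$$\phi_0'(m)=\sigma'(m)(m-1-e^{-m}-\lambda),\qquad \phi_1'(m)=\sigma'(m)(m+\sinh m-\lambda).$$
So $\phi_0$ is minimized at $a$ and $\phi_1$ at $b$. Therefore
$$\lambda\hat\beta\ge\mathbb E[(1-2r)\phi_0(M)+2r\phi_1(M)]\ge(1-2R)\phi_0(a)+2R\phi_1(b).\tag{6}$$
If $R=R_b$, the terms in $A$ and $B$ cancel and the right side is $\lambda F(R)$.

*Attainment.* Let $X=\ell$ have a uniform random sign and an independent margin. The margin is $m_1>0$ with probability $w\in(0,1)$ and $m_2>m_1$ otherwise. At margin $m_i$, let the label disagree with the sign with probability $q_i$, where
$$\tfrac12\ge q_1\ge q_2\ge0,\qquad wq_1+(1-w)q_2=R .$$
This task is balanced and ordered, with Bayes error $R=\mathcal E$ and $\mathbb ES>0$. By symmetry the derivative of the NLL in the intercept vanishes at zero, so the two fits agree.

The fitted temperature is the root of a strictly monotone function that is continuous in the parameters. Hence $\hat\beta$ is continuous in them. The parameter set is connected: move $(q_1,q_2)$ linearly to $(R,R)$, after which $w,m_1,m_2$ can vary freely.

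At $(w,m_1,m_2,q_1,q_2)=(2R,b,a,\frac12,0)$, with $R=R_b$, identity (2) holds and $\hat\beta=F(R)$. For the other end, take $q_1=q_2=R$, any $w$, and any $m_1$ with $\sigma(-m_1)>R$. Choose $m_2>m_1$ to solve
$$(1-w)m_2(R-\sigma(-m_2))=wm_1(\sigma(-m_1)-R).$$
Then (2) holds and $\hat\beta\ge w\sigma(-m_1)$, which can be arbitrarily close to $\frac12$. Connectedness gives every value in $[F(R),\frac12)$. Since $M>0$, we always have $\hat\beta<\frac12$.

Finally, apply (6) to the attained pairs $(R,F(R))$. It gives a supporting line to $F$ at every $R_b$. The slope is positive because $\phi_1(b)>\phi_0(b)\ge\phi_0(a)$. So $F$ is convex and strictly increasing. $\square$

**Proof of Proposition 1.** *Upper bound.* Let $H$ denote entropy. Differentiating the NLL, which is convex in $1/T$, shows that the temperature is fitted exactly when $\mathbb E[-\log p_Y]=\mathbb EH(p)$. With $u=1-\max_kp_k$, Fano's bound gives
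$$H(p)\le-(1-u)\log(1-u)+u\log\frac{K-1}u\le u\log\frac{eK}u .$$
By concavity, $\mathbb EH(p)\le\hat\beta\log(eK/\hat\beta)$. On the error event $W$ we have $p_Y\le u$, so Jensen's inequality gives
$$\mathbb E[-\log p_Y]\ge\mathbb E[-\log u;W]\ge\mathcal E\log\frac{\mathcal E}{\mathbb E[u;W]}\ge\mathcal E\log\frac{\mathcal E}{\hat\beta}.$$
This proves (4). If $\hat\beta\le\beta\le1$, then $x=\mathcal E/\beta$ satisfies $x\log x\le L+1$. Hence $x\le(1+o(1))L/\log L$.

*Lower bound.* Fix $\epsilon\in(0,1)$ and put $w=2(1-\epsilon)\beta L/\log L\le\frac12$. We use two inputs.

The first has probability $w$ and a label uniform on $\{1,2\}$. Its prediction gives $1-1/L$ to class 1 and $1/(2L)$ to class 2, and spreads the remaining $1/(2L)$ equally over classes $2,\dots,K$. Its entropy is $O(1)$ because $\log K\le L$. Its cross-entropy therefore exceeds its entropy by $c=\frac12\log L+O(1)$.

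The second input has label 1 and prediction $(1-u,\frac u{K-1},\dots,\frac u{K-1})$. Its entropy exceeds its cross-entropy by
$$g(u)=u\log\frac{(K-1)(1-u)}u .$$
Let $u_0=(1-\epsilon/2)\beta/(1-w)$, which tends to zero. For large $L$,
$$(1-w)g(u_0)=(1-\epsilon/2)\beta(L+O(1))>(1-\epsilon+o(1))\beta L=wc>0 .$$
Since $g(0+)=0$, some $u\in(0,u_0)$ satisfies the likelihood equation $(1-w)g(u)=wc$. For this choice $\hat\beta\le(1-\epsilon/2)\beta+w/L\le\beta$, while $R=w/2$. Let $\epsilon\to0$. $\square$

**Proof of Theorem 2.** For $g\ge0$, write
$$P[g]=\int_0^\infty\sigma(-s)g(s)\,ds,\qquad N[g]=\int_0^\infty s\sigma(-s)g(s)\,ds .$$
Let $P(a)$ and $N(a)$ be their values at $g(s)=e^{as}$. They are finite for $a<1$, with $P(0)=\log2$ and $N(0)=\pi^2/12$. Also $\int_0^\infty t\sigma(t)e^{-at}dt=N(1-a)$. In this notation,
$$N[f]=\int_0^\infty t\sigma(t)f(-t)\,dt,\qquad \hat\beta=P[f]+\int_0^\infty\sigma(-t)f(-t)\,dt,\tag{7}$$
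where the first equation is (2).

We repeatedly use a *crossing rule*. Suppose that $N[g]=N[\tilde g]<\infty$, that $g\ge\tilde g$ on $(0,r)$, and that $g\le\tilde g$ on $(r,\infty)$. Then
$$P[g]-P[\tilde g]=\int_0^\infty(1-s/r)\,\sigma(-s)\,(g-\tilde g)\,ds\ge0 .$$
If $r$ is $0$ or $\infty$, the two functions agree almost everywhere and the conclusion still holds.

*Step 1: reduction of the lower bound.* Write $C=C_-$ and $h(t)=\min\{f(t),f(-t)\}$. The best rule based on $\ell$ has error $\int_0^\infty h$, so it is enough to prove $\int_0^\infty h\le C\hat\beta$. This inequality is homogeneous in $f$. By (7), zero is interior to the support, so we may normalize $f(0)=1$. The function $h$ is even and log-concave. On $[0,\infty)$ it is therefore nonincreasing and at most $1$.

Put
$$\psi(t)=1-(C-1)e^{-t},\qquad \kappa(t)=\psi(t)/t,\qquad \kappa_0=\kappa(b_0).$$
Appendix B verifies that
$$1.5<b_0<1.51,\qquad1.26<C<1.28,\qquad\kappa_0>0.62,\qquad t\sigma(-t)<0.28\ \text{ for all }t.\tag{8}$$
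The function $\psi$ is increasing and concave with $\psi(0)=2-C>0$, so $\kappa$ is decreasing. We have $\sigma(t)\psi(t)=1-C\sigma(-t)$ and $f(-t)\ge h(t)$. By (7), it suffices to show
$$\int_0^\infty\sigma\psi h\le C\,P[f],\qquad\text{given that}\qquad\int_0^\infty t\sigma(t)h(t)\,dt\le N[f].\tag{9}$$
The definition of $C$ says that $\int_0^{b_0}\sigma\psi=C\log2$.

*Step 2: the case $N[f]\le N(0)$.* By log-concavity, $\{s\ge0:f(s)\ge1\}$ is an interval containing zero, and $\min\{f,1\}$ is nonincreasing on $[0,\infty)$. Choose $\theta\in[0,1]$ so that
$$\tilde f=\theta\min\{f,1\}+1-\theta$$
has $N[\tilde f]=N[f]$. Then $\tilde f$ is nonincreasing and $h\le\tilde f\le1$. The crossing rule gives $P[\tilde f]\le P[f]$.

Define
$$Q(b)=\int_0^b\sigma(t)(\psi(t)-\kappa_0t)\,dt,\qquad I(r)=\int_0^r(\kappa_0s-C)\sigma(-s)\,ds .$$
For $y\in(0,1)$, the sets $\{h>y\}$ and $\{\tilde f>y\}$ in $[0,\infty)$ are intervals starting at zero. Let their lengths be $b_y\le r_y\le\infty$. Adding $\kappa_0$ times the constraint in (9) and integrating over levels gives
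$$\int_0^\infty\sigma\psi h-CP[f]\le\int_0^1\big(Q(b_y)+I(r_y)\big)\,dy .$$
We show that $Q(b)+I(r)\le0$ whenever $b\le r$. The function $Q$ is maximized at $b_0$. The function $I$ decreases up to $C/\kappa_0$ and increases afterwards. If $r\ge C/\kappa_0$, then
$$Q(b)+I(r)\le Q(b_0)+I(\infty)=0 .$$
If $r<C/\kappa_0$, then $I(r)\le I(b)$. Using $\tanh(t/2)\le t/2$, we get
$$\begin{aligned}Q(b)+I(b)&=\int_0^b\big[1-C+(C-\kappa_0t)\tanh(t/2)\big]dt\\&\le b\Big(1-C+\frac{Cb}4-\frac{\kappa_0b^2}6\Big)\le b\Big(1-C+\frac{3C^2}{32\kappa_0}\Big).\end{aligned}$$
With $\kappa_0$ replaced by $0.62$, the last bracket is convex in $C$ and negative at both $1.26$ and $1.28$. By (8), this proves (9) in the present case.

*Step 3: the case $N[f]>N(0)$.* Choose $a\in(0,1)$ with $N(a)=N[f]$. The function $\log f(s)-as$ is concave and vanishes at zero. It is nonnegative at some $s>0$, since otherwise $N[f]<N(a)$. It follows that $f(-t)\le e^{-at}$ for $t>0$. The crossing rule also gives $P[f]\ge P(a)$.

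By (7), $N(a)\le N(1-a)$, so $a\le\frac12$. Equality would force $f(s)=e^{s/2}$ for $s<0$. Concavity and $N[f]=N(\frac12)$ would then force the same for $s>0$, contradicting integrability. Thus $a<\frac12$.

For every $a\in[0,\frac12)$, define $b=b(a)<\infty$ by
$$\int_0^{b}t\sigma(t)e^{-at}\,dt=N(a),\tag{10}$$
and write $\kappa=\kappa(b)$. The function $\psi(t)-\kappa t$ is positive before $b$ and negative after it. Since $h(t)\le e^{-at}$,
$$\int_0^\infty\sigma\psi h\le\kappa N(a)+\int_0^b\sigma(t)(\psi(t)-\kappa t)e^{-at}dt=\int_0^b\sigma(t)\psi(t)e^{-at}dt .$$
It remains to show that
$$\Delta(a)=\int_0^{b(a)}\sigma(t)\psi(t)e^{-at}dt-CP(a)$$
is nonpositive. We have $\Delta(0)=0$. By the implicit function theorem $b(a)$ is differentiable, and differentiating (10) to eliminate $b'(a)$ gives
$$\Delta'(a)=\kappa N'(a)-CN(a)-\int_0^b(\psi(t)-\kappa t)\,t\sigma(t)e^{-at}dt .\tag{11}$$

*Step 4: the derivative is negative.* Put $x=1-a$. We make three estimates.

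First, $N(a)=\int_0^\infty s\sigma(s)e^{-xs}ds$. Integration by parts and (8) give
$$xN'(a)=2N(a)+\int_0^\infty s^2\sigma(s)\sigma(-s)e^{-xs}ds\le2.28\,N(a).$$

Second, concavity gives $\psi(t)-\kappa t\ge(2-C)(1-t/b)$ on $[0,b]$. By (8), $t^{-1/3}\sigma(t)e^{-at}$ is decreasing. The probability density proportional to $t\sigma(t)e^{-at}$ on $[0,b]$ therefore has mean at most that of the density proportional to $t^{4/3}$, which is $0.7b$. So the integral in (11) is at least $0.3(2-C)N(a)$.

Third, we claim that $\kappa\le0.644x$. Substituting $s=u/x$ shows that $N(a)\ge N(0)/x^2$. Since $(\log\sigma)'\le1$, we have $\sigma(u/x)e^{-au/x}\le\sigma(u)$. Hence
$$\int_0^{b_0/x}t\sigma(t)e^{-at}dt\le N(0)/x^2\le N(a),$$
and so $b\ge b_0/x>1.5/x$. If $a\le\frac14$, then $1.5/x\le2$, and
$$\kappa\le\kappa(1.5/x)\le x\psi(2)/1.5\le x(1-0.26e^{-2})/1.5<0.644x .$$
If $a\ge\frac14$, then
$$\sigma(t)e^{-at}\le\sigma(t)^{3/4}\sigma(-t)^{1/4}\le3^{3/4}/4<0.57 .$$
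Now (10) gives $0.57b^2/2\ge\pi^2/(12x^2)$. Thus $xb>1.69$ and $\kappa\le1/b<0.6x$. This proves the claim.

Inserting the three estimates in (11),
$$\frac{\Delta'(a)}{N(a)}\le0.644\cdot2.28-0.6-0.7C<1.469-1.482<0 .$$
This completes the proof that $R\le C_-\hat\beta$.

*Step 5: optimality of $C_-$.* Take $X=\ell$ and $S$ uniform on $[-b,r]$, where $b<r$ solves $\int_0^bt\sigma(t)dt=\int_0^rs\sigma(-s)ds$. Then (2) holds, the task is ordered, and
$$\frac R{\hat\beta}=\frac b{\int_0^b\sigma(-t)dt+\int_0^r\sigma(-s)ds}.$$
As $r\to\infty$, we have $b\to b_0$, and the ratio tends to $C_-$.

*Step 6: the upper bound.* Let $f$ again have mass one. Choose $c,a>0$ so that $f(-t)$ and $ce^{-at}$ have the same integrals over $(0,\infty)$ against both $1$ and $t\sigma(t)$. This is possible because the mean of $t\sigma(t)$ under an exponential law takes every positive value. In particular $\mathcal E=c/a$.

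The set $\{t>0:f(-t)>ce^{-at}\}$ is an interval. A nonzero function with at most one sign change cannot be orthogonal to both $1$ and a strictly increasing function. So either the two functions coincide, or this interval has endpoints $0<t_1<t_2<\infty$. In both cases, concavity of $\log f(s)-as$ gives $f(s)\le ce^{as}$ for $s>0$.

Next, $\sigma(-t)$ is a convex function of $t\sigma(t)$, because the ratio of their derivatives is $-1/(1+e^t+t)$, which increases. Subtract the chord through the points $t_1,t_2$. The difference has the opposite sign to $f(-t)-ce^{-at}$, and the chord integrates to zero against that function. Hence
$$\int_0^\infty\sigma(-t)f(-t)\,dt\le c\int_0^\infty\sigma(-t)e^{-at}dt,$$
which also holds trivially when the functions coincide.

By (7), $cN(1-a)=N[f]<cN(a)$, where strictness follows from integrability of $f$. Thus $a>\frac12$, and $g(s)=ce^{as}\mathbf 1\{s\le r(a)\}$ has $N[g]=N[f]$. The crossing rule gives $P[f]\le P[g]$. Therefore
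$$\hat\beta\le c\int_{-\infty}^{r(a)}\sigma(-|s|)e^{as}ds\le C_+\mathcal E .$$
Each normalized $g$ is log-concave and satisfies (2), so $C_+$ is optimal.

To bound $C_+$, take $f$ proportional to such a $g$. Let $G_+$ and $G_-$ be the masses of $\sigma(-s)f(s)$ on the positive and negative half-lines. Then $\hat\beta-\mathcal E=G_+-G_-$. The function $\sigma(-s)f(s)$ is log-concave and has mean zero, so Grünbaum's inequality gives $G_+\le(e-1)G_-$. Finally,
$$\frac{G_-}{\mathcal E}=\int_0^\infty\sigma(u/a)e^{-u}du\le\int_0^\infty\sigma(2u)e^{-u}du=\frac\pi4 .$$
So $C_+\le1+(e-2)\pi/4$. $\square$

**Proof of Theorem 3.** Let $f_0,f_1$ be the class densities multiplied by the class weights. Put $g_1=(1-p)f_1$ and $g_0=pf_0$. Both are log-concave. The likelihood equations
$$\mathbb E[Y-p]=0,\qquad \mathbb E[(Y-p)Z]=0$$
say that they have the same mass $G$ and the same centroid. The residual $U=|Y-p|$ has $\mathbb EU=2G$.

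Consider an affine rule that predicts 1 on a set $H$, and let $W$ be its error event. Constant rules are allowed. The common centroid lies in $H$ or in $H^c$, so Grünbaum's inequality gives
$$\mathbb E[U;W]=\int_{H^c}g_1+\int_Hg_0\ge G/e .$$
The opposite rule gives $\mathbb E[U;W^c]\ge G/e$. These two quantities sum to $2G$, so each is at most $2e-1$ times the other. Since $\min\{p,1-p\}=\min\{U,1-U\}$,
$$\hat\beta\le\mathbb E[U;W^c]+\mathbb E[1-U;W]\le(2e-1)\,\mathbb P(W).$$
Taking the infimum over rules gives $\hat\beta\le(2e-1)R_{\rm lin}$. Since $U\le1$, we also get $G\le eR_{\rm lin}$.

Now let $W$ be the error event of the fitted rule. Then $U\ge\frac12$ on $W$ and $U\le\frac12$ on $W^c$, so $\hat\beta=\mathbb E[U;W^c]+\mathbb E[1-U;W]$. Hence
$$\mathcal E=\mathbb E[U;W]+\mathbb E[1-U;W]\le(2e-1)\hat\beta ,$$
and
$$\mathcal E\le2\,\mathbb E[U;W]\le2(2-1/e)G\le(4e-2)R_{\rm lin}.$$

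For the last claim, take balanced classes in one dimension. Let $Z+1$ be standard exponential in class 1, and let $Z$ be uniform on $[-\epsilon,\epsilon]$ in class 0. The means agree, so $p\equiv\frac12$ and $\hat\beta=\mathcal E=\frac12$. The rule $\mathbf 1\{Z<-\epsilon\}$ has error $\frac12e^{\epsilon-1}$. Let $\epsilon\to0$. $\square$

**Proof of Theorem 4.** *Upper bound.* Let $f$ be the density of $S$ and let $L=\log(1/\hat\beta)$. Fix $J>0$. By (4), $\mathcal E\to0$ uniformly. Also $\mathbb P(M\le J)\le(1+e^J)\hat\beta$. Every component therefore gives $(J,\infty)$ probability at least $1/\rho$, where $\rho\to1$ uniformly.

Applying monotonicity of the hazard to each component and summing gives
$$f(s)\le\rho f(t)\qquad\text{for }s\le t\le J.\tag{12}$$
Put $\omega=f(-J)$, $\delta=\mathbb P(S<-J)$ and $\gamma_J=\int_{-J}^J\sigma(-|s|)ds$. Split $\hat\beta=\beta_1+\beta_2$ into its contributions from $\{M\le J\}$ and $\{M>J\}$. Then (12) gives
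$$\beta_1\ge\gamma_J\omega/\rho,\qquad \delta^2\le2\rho\omega\,\mathbb ES_- .$$
The second inequality holds because, among functions on a half-line with mass $\delta$ and height at most $\rho\omega$, the first moment is smallest for a block of full height starting at zero.

Next use (2), the inequality $m\le\log(1/\sigma(-m))$, and concavity of $u\log(1/u)$:
$$\mathbb ES_-\le J\beta_1+\beta_2\log(1/\beta_2)\le(J+1)\hat\beta+\beta_2L .$$
Since $\beta_1\beta_2\le\hat\beta^2/4$, we obtain
$$\delta^2\le\frac{2\rho^2}{\gamma_J}\,\hat\beta^2\Big(\frac L4+J+1\Big).$$
We also have $\mathcal E\le\delta+(1+e^J)\hat\beta$. Therefore $\limsup\mathcal E/(\hat\beta\sqrt L)\le(2\gamma_J)^{-1/2}$. Letting $J\to\infty$ gives $\gamma_J\to2\log2$ and proves the bound.

*Sharpness in (i).* Take $X=\ell$ and let $n\to\infty$. We specify the density of $S$ on each class, with mass $\frac12$ each. On class 0 take
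$$f_0(s)=c\,e^{(1+n^{-2/3})s}\,\mathbf 1\{0\le s\le n\},\qquad c\sim\tfrac12e^{-n-n^{1/3}}.$$
Using $e^s\sigma(-s)=\sigma(s)$, we get
$$V:=\int\sigma(-s)f_0(s)\,ds\sim c\,n^{2/3}e^{n^{1/3}},\qquad\int s\sigma(-s)f_0(s)\,ds\sim nV .$$
Put $\omega=V/(2\log2)$. On class 1 let $f_1$ equal $\omega$ on $[-D,\frac1{2\omega}-D]$ and zero elsewhere. Uniformly for $0\le D\le n$,
$$\int s\sigma(-s)f_1(s)\,ds=-\omega\big(D^2/2+O(1)\big).$$
By continuity, (2) holds for some $D\sim2\sqrt{n\log2}$. For this choice,
$$\hat\beta\sim V+2\omega\log2=4\omega\log2,\qquad L\sim n .$$

For large $n$ we have $f_0(t)\ge\omega$ on $[2n^{1/3},D]$. At the logits $\ell=-t$ in this range, both classes have density at least $\omega$. Hence $R\ge\omega(D-2n^{1/3})$, and
$$R/\hat\beta\ge(1-o(1))\,\tfrac12\sqrt{n/\log2}.$$
On the support of $\ell$, the posterior is $0$ below $-D$, increasing on $[-D,0]$, and $1$ above $0$. So the task is ordered.

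*Sharpness in (ii).* Give $S$ the same density $f=f_0+f_1$, now independently of a uniform label. Identity (2) and $\hat\beta$ are unchanged. By symmetry the fitted intercept is zero. The ratio $f(t)/f(-t)$ equals $1+f_0(t)/\omega$ on $(0,D]$ and is infinite on the rest of the positive support. So the task is ordered, and $R=\mathcal E=\omega D$. $\square$

**Proof of Proposition 2.** Since $f(t)\ge f(-t)$ for $t>0$, the sign rule is Bayes-optimal and $R=\mathcal E$. Here we do not rescale the logit. Put $W=S/\mu$ and $\tau=\mu/\hat T$. The centered Student density is asymptotic to, and bounded by, $c|z|^{-\nu-1}$ for a constant $c$. Thus
$$R\sim c\mu^{-\nu}/\nu,\qquad\mathbb EW_-\sim R/(\nu-1).$$
The likelihood equation and the proxy become
$$\mathbb E[|W|\sigma(-\tau|W|)]=\mathbb EW_-,\qquad\hat\beta=\mathbb E\,\sigma(-\tau|W|).$$
Because $W\to1$ in probability and $\mathbb EW_-\to0$, the first equation forces $\tau\to\infty$.

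Fix $\epsilon\in(0,1)$. On $\{|w-1|>\epsilon\}$ the density of $W$ is at most $c\mu^{-\nu}\epsilon^{-\nu-1}=O(R)$. Hence
$$\mathbb E\big[(1+|W|)\sigma(-\tau|W|);\,|W-1|>\epsilon\big]\le O(R)\int_{\mathbb R}(1+|w|)e^{-\tau|w|}dw=o(R).$$
It follows that
$$(1-\epsilon)\hat\beta-o(R)\le\mathbb EW_-\le(1+\epsilon)\hat\beta+o(R).$$
Divide by $R$, let $\mu\to\infty$, and then let $\epsilon\to0$. $\square$

## B Numerical details

We verify (8). We have $t\sigma(t)=\frac t2+\frac t2\tanh\frac t2$. For $b\le2$, the alternating Taylor series of $\tanh$ gives
$$U(b)-\frac{17b^9}{725760}\le\int_0^bt\sigma(t)\,dt\le U(b),\qquad U(b)=\frac{b^2}4+\frac{b^3}{12}-\frac{b^5}{240}+\frac{b^7}{3360}.$$
The integral is thus below $0.818$ at $b=1.5$ and above $0.828$ at $b=1.51$. Since $\pi^2/12=0.8224\ldots$, we get $1.5<b_0<1.51$.

The denominator of $C_-$ then lies in $(1.184,1.187)$, so $1.26<C_-<1.28$. It follows that $\kappa_0>(1-0.28e^{-1.5})/1.51>0.62$.

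The minimum of $0.28(1+e^t)-t$ is $1.28+\log0.28>0$. This gives $t\sigma(-t)<0.28$.

For orientation, the expression under the supremum defining $C_+$ is approximately $1.32$, $1.39$ and $1.39$ at $a=1,2,3$. No proof uses these three values or the entries of Table 1.
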